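# Shake-and-Bake with Finitely Many Directions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is concerned with the following question. Given a convex body $K\subset\mathbb R^n$ and a density $f$ on its boundary $S$, how many directions does a random walk along chords of $K$ need in order to sample from $f$ at a geometric rate?

In [Romeijn & Smith, 1989] hit-and-run and shake-and-bake appear as members of one class of Random Walks, with an arbitrary direction set $D$. In the interior of $K$ the $n$ coordinate directions suffice (see [Bélisle et al., 1993], [Laddha & Vempala, 2023], [Kook & Vempala, 2026]). On the boundary, *Random Walk 3* of Romeijn and Smith takes $D$ to be the whole sphere. The later analyses of boundary samplers known to us also use continuous direction distributions ([Boender et al., 1991], [Comets et al., 2009], [Dieker & Vempala, 2015], [Janković et al., 2026]).

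However, Romeijn and Smith obtain their acceptance probability by shrinking a strip around $S$, and this construction makes sense one direction at a time. Their walk can therefore be run with a finite set $D$. It then has no transition density, and it never leaves a countable set determined by its starting point. For $f$ bounded away from $0$ and $\infty$ we prove the following.

1. If $n\ge3$, then **every convex body has a set of $n$ directions for which the walk has a spectral gap** (Theorem 4.1). No smoothness is assumed, and fewer directions never suffice.
2. For a polytope with $n\ge3$, one can take any direction not parallel to a facet, together with $n-1$ sufficiently small orthogonal perturbations of it (Theorem 3.1).
3. In the plane, two directions never give a spectral gap. On a polygon, no countable set of directions does (Theorem 2.3).

As an application, for $n\geq3$ hit-and-run with the same $n$ directions on the strip $(1+\eta)K\setminus K$, where $0\in\operatorname{int}K$ and $0<\eta\le1$, has a spectral gap bounded below independently of $\eta$ (Theorem 5.1). Our constants come from compactness arguments, and we make no claim about their dependence on $n$.

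Two special cases have been studied in other fields. In the plane, alternating two directions gives the chess billiard ([Nogueira & Troubetzkoy, 2020]). On a sphere the moves are reflections, and a gap can be deduced from [Bourgain & Gamburd, 2008] or [Benoist & de Saxcé, 2016]. We use this for ellipsoids, and only there.

For all other bodies we show that failure of the gap produces an invariant distribution of frequencies, and that no such distribution exists. This principle goes back to the expanders of [Margulis, 1973] and to [Burger, 1991]. The closest general results are those of [DeWitt & Dolgopyat, 2025] and [DeWitt et al., 2026], which give spectral gaps for smooth volume-preserving random diffeomorphisms under expansion hypotheses. Our maps are only locally Lipschitz, they may degenerate where a chord becomes tangent, and they need not preserve a common measure. Moreover, expansion cannot be assumed: it has to be found in each body.

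Section 2 describes the walk and treats the plane. Section 3 contains the main argument, and section 4 extends it to all convex bodies. In section 5 we return to strips and to hide-and-seek.

## 2 Random Walks on the boundary

### 2.1 The algorithm

Let $\sigma$ be surface measure on $S$, and let $N(x)$ be the outer unit normal, which exists $\sigma$-a.e. Let $F=f\sigma$ be a probability measure with $0<f_{\min}\le f\le f_{\max}<\infty$. Let $D$ be a finite or countable set of nonzero vectors, with probabilities $\omega(d)>0$. For a given $d$ put $\cos\phi_x=|N(x)\cdot d|/\|d\|$.

*Step 0:* Start at some $x\in S$.

*Step 1:* Draw $d$ from $\omega$. If the line $x+\mathbb Rd$ meets the interior of $K$, let $y=T_dx$ be its other intersection with $S$. Otherwise let $y=T_dx=x$.

*Step 2:* Replace $x$ by $y$ with probability
$$\beta_f(y|x)=\frac{f(y)/\cos\phi_y}{f(x)/\cos\phi_x+f(y)/\cos\phi_y},$$
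staying at $x$ if this is undefined. Return to *Step 1*.

Thus the walk only jumps across $K$, and does not slide along a face. Denote its transition operator by $P$, and put
$$\operatorname{gap}(P)=\inf_g\frac{\langle g,(I-P)g\rangle_F}{\operatorname{Var}_F(g)}.$$

A line $\ell$ parallel to $d$ that meets the interior of $K$ enters at a point $x^-$ and leaves at a point $x^+$. Let $d\ell$ be Lebesgue measure on these lines, identified with points of $d^\perp$. The area formula gives
$$\int_S G\,(N\cdot d)^\pm\,d\sigma=\|d\|\int G(x^\pm)\,d\ell. \tag{1}$$
In particular, $T_d$ preserves null sets. Define
$$Q_d(g)=\int|g(x^+)-g(x^-)|^2\,d\ell,\qquad 
\kappa(K,D)=\inf_g\frac{\sum_{d\in D}Q_d(g)}{\min_c\int_S|g-c|^2\,d\sigma}.$$
An invertible linear map $A$ multiplies each $Q_d$ by a constant, and changes $\sigma$ by a density bounded away from $0$ and $\infty$. Hence, for finite $D$, we have $\kappa(AK,AD)>0$ if and only if $\kappa(K,D)>0$.

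**Lemma 2.1** *The operator $P$ is self-adjoint and positive semidefinite on $L^2(F)$. If $D$ is finite, then*
$$\operatorname{gap}(P)\ge\frac{f_{\min}}{2f_{\max}}\,\min_d\omega(d)\;\kappa(K,D).$$

**Proof**
Write $P=\sum\omega(d)P_d$. By (1), the endpoints of $\ell$ carry $F$-mass $w^\pm\,d\ell$, where $w^\pm=f(x^\pm)/\cos\phi_{x^\pm}$. So $P_d$ is the conditional expectation given the pair $\{x,T_dx\}$, which is an orthogonal projection. Moreover
$$\langle g,(I-P_d)g\rangle_F=\int\frac{w^+w^-}{w^++w^-}\,|g(x^+)-g(x^-)|^2\,d\ell\ge\frac{f_{\min}}2\,Q_d(g).$$
Finally, $\operatorname{Var}_F(g)\le f_{\max}\min_c\int|g-c|^2d\sigma$. ∎

### 2.2 Limiting distribution

From a fixed starting point the law of the walk is discrete, so it cannot converge to $F$ in total variation. A spectral gap gives the following instead.

**Theorem 2.2** *Suppose that $\operatorname{gap}(P)>0$. If the initial distribution has a density in $L^2(F)$, the walk converges to $F$ geometrically in total variation. From $F$-almost every fixed starting point it converges to $F$ geometrically in the Wasserstein distance $W_1$.*

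**Proof**
Choose $\vartheta\in(1-\operatorname{gap}(P),1)$. By Lemma 2.1, $P^t$ has norm at most $\vartheta^t$ on functions of mean zero. This gives the first statement.

Partition $S$ into $O(\delta^{-n})$ sets $A_j$ of diameter at most $\delta$. Then
$$\int W_1(P^t(x,\cdot),F)\,dF(x)\le\delta+C\sum_j\|P^t1_{A_j}-F(A_j)\|_{L^2(F)}\le\delta+C'\vartheta^t\delta^{-n/2}.$$
Take $\delta=\vartheta^{2t/(n+2)}$. It follows that $\sum_t\vartheta^{-t/(n+2)}W_1(P^t(x,\cdot),F)$ is integrable, and hence finite a.e. ∎

### 2.3 Examples in the plane

**Theorem 2.3** *Let $n=2$. If $K$ is a polygon and $D$ is finite or countable, or if $K$ is arbitrary and $|D|=2$, then $\operatorname{gap}(P)=0$.*

**Proof**
By reversibility, $\langle g,(I-P_d)g\rangle_F\le\frac12\int|g-g\circ T_d|^2dF$.

Let $K$ be a polygon, and parametrize $S$ by arc length $t$. Each $T_d$ consists of finitely many affine pieces $t\mapsto\alpha t+\beta$ with $\alpha\neq0$. Fix $\delta>0$ and a finite $D'\subseteq D$ of probability at least $1-\delta$. The multiplicative group of nonzero reals is abelian. So it contains a finite nonempty set $B$ with $|\alpha B\,\triangle\,B|\le\delta|B|$ for all slopes $\alpha$ arising from $D'$.

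By Dirichlet's approximation theorem, there is a sequence $\tau\to\infty$ along which $e^{i\tau b\beta}\to1$ for all $b\in B$ and all intercepts $\beta$ arising from $D'$. Put
$$g_\tau(t)=|B|^{-1/2}\sum_{b\in B}e^{i\tau bt}.$$
By the Riemann–Lebesgue lemma, $\int g_\tau\,dF\to0$ and $\int|g_\tau|^2dF\to1$. On each affine piece $I$ it also gives
$$\int_I|g_\tau\circ T_d-g_\tau|^2dF\to F(I)\,\frac{|\alpha B\triangle B|}{|B|}.$$
Hence $\operatorname{gap}(P)\le\delta/2+\delta$, and $\delta$ was arbitrary.

Now let $|D|=2$. Two involutions generate an amenable group. By [Connes et al., 1981], the orbit relation of a nonsingular action of such a group is, up to a null set, an increasing union of measurable equivalence relations $R_j$ with finite classes. Since $F$ has no atoms, there is an $R_j$-invariant set $A_j$ with $F(A_j)=\frac12$. Then $F(A_j\triangle T_dA_j)\to0$ for both directions, so the gap is zero. ∎

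## 3 Clustered directions

### 3.1 Statement

From now on $n\ge3$ and $m=n-1$. Write $x=(z,t)\in\mathbb R^m\times\mathbb R$, call $e_n$ vertical, and write
$$\operatorname{int}K=\{(z,t):z\in\Omega,\ a(z)<t<b(z)\}.$$
The chord length $h=b-a$ is positive and concave on the open convex set $\Omega$. We use two conditions.

**(A)** $S$ contains no vertical segment.

**(B)** $h^2$ is not a polynomial of degree at most two.

Condition (A) implies that $h(z)\to0$ as $z\to\partial\Omega$. Our direction set is
$$D_\varepsilon=\{d_0,\dots,d_m\},\qquad d_0=e_n,\qquad d_i=e_n+\varepsilon e_i\quad(1\le i\le m).$$

**Theorem 3.1** *Let $n\ge3$, and let $K$ satisfy* (A) *and* (B). *There are $c,\varepsilon_0>0$ and a neighbourhood $\mathcal U$ of $K$ in the Hausdorff metric such that*
$$\kappa(K',D_\varepsilon)\ge c\,\varepsilon^2\qquad\text{for all convex bodies }K'\in\mathcal U\text{ and all }0<\varepsilon\le\varepsilon_0 .$$

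The test function $z_1$ shows that the order $\varepsilon^2$ is best possible. A polytope with no vertical facet satisfies (A). It also satisfies (B), because $h$ is piecewise affine, and a positive affine function cannot vanish on all of $\partial\Omega$.

We argue by contradiction. If the theorem fails, there are bodies $K_k\to K$, numbers $\varepsilon=\varepsilon_k\to0$, and real functions $g_k$ on $\partial K_k$ with
$$\int g_k\,d\sigma=0,\qquad\int g_k^2\,d\sigma=1,\qquad\sum_{i=0}^mQ_{d_i}(g_k)=o(\varepsilon^2). \tag{2}$$
After a translation, all these bodies contain the ball of radius $r$ about $0$ and lie in the ball of radius $R$. We pass to subsequences freely.

Let $a_k,b_k$ describe the lower and upper graphs of $K_k$. They converge to $a,b$ locally uniformly on $\Omega$. Put
$$u_k(z)=g_k(z,a_k(z)).$$
These functions are bounded in $L^2$, and are defined on any given compact subset of $\Omega$ for large $k$. Let $Z\subset\Omega$ be the null set on which $a$ or $b$ is not differentiable.

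### 3.2 The limiting mass

**Lemma 3.2** *Fix $i\in\{1,\dots,m\}$, a compact set $E\subset\Omega$, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $E$. For large $k$ there are uniformly Lipschitz functions $s_k$, supported in $\operatorname{supp}\zeta$, with the following properties.*

1. *$s_k\to\zeta h$ uniformly. For a suitable Borel version of the gradient, $\nabla s_k(z_k)\to\nabla(\zeta h)(z)$ whenever $z_k\to z\notin Z$.*
2. *The map $\Phi_k(z)=z+\varepsilon s_k(z)e_i$ satisfies $\|u_k\circ\Phi_k-u_k\|_{L^2(E)}=o(\varepsilon)$.*

**Proof**
The functions $a_k,b_k$ are uniformly Lipschitz near $\operatorname{supp}\zeta$. By the contraction principle, the equation
$$s=b_k(z+\varepsilon se_i)-a_k(z)$$
has a unique solution $\bar s_k(z)\in[0,2R]$ there. These solutions are uniformly Lipschitz and converge uniformly to $h$. With $z'=z+\varepsilon\bar s_k(z)e_i$, the chain rule gives, almost everywhere,
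$$\nabla\bar s_k(z)=\frac{\nabla b_k(z')-\nabla a_k(z)}{1-\varepsilon\,\partial_ib_k(z')}.$$
Use this formula everywhere, with Borel selections of sub- and supergradients. When convex functions converge, their subgradients at points $z_k\to z$ approach the subdifferential of the limit at $z$ ([Rockafellar, 1970], Theorem 24.5). So $s_k=\zeta\bar s_k$ has property 1.

For $z\in E$, the chord from $(z,a_k(z))$ in direction $d_i$ ends on the upper graph above $\Phi_k(z)$. Its line crosses $\{t=0\}$ at $z-\varepsilon a_k(z)e_i$. Both this map and $\Phi_k$ are bi-Lipschitz with Jacobian $1+O(\varepsilon)$. Going up along $d_i$ and down along $d_0$ therefore gives
$$\|u_k\circ\Phi_k-u_k\|_{L^2(E)}\le(2Q_{d_i}(g_k))^{1/2}+(2Q_{d_0}(g_k))^{1/2}=o(\varepsilon).\qquad∎$$

Whenever we use test functions, we take $E$ to contain a neighbourhood of their supports. Since the gradients $\nabla s_k$ need not converge uniformly, we will need the extended mapping theorem ([Billingsley, 1968], Theorem 5.5) in the following form.

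**(M)** Let nonnegative Radon measures $\mu_k$ converge vaguely to $\mu$, with $\mu(Z)=0$. Let $\psi_k$ be uniformly bounded Borel functions, supported in a common compact set, with $\psi_k(z_k)\to\psi(z)$ whenever $z_k\to z\notin Z$. Then $\int\psi_k\,d\mu_k\to\int\psi\,d\mu$.

**Lemma 3.3** *After subtracting a constant from the $g_k$, we have $u_k\rightharpoonup0$ in $L^2_{\rm loc}(\Omega)$, and $u_k^2\,dz\to c_0\,dz$ vaguely on $\Omega$ for some constant $c_0>0$.*

**Proof**
Let $v_k$ be $u_k$ or $u_k^2$. By Lemma 3.2, $\|v_k\circ\Phi_k-v_k\|_{L^1(E)}=o(\varepsilon)$. Substitute $\Phi_k$, whose Jacobian is $1+\varepsilon\partial_is_k$, in $\int\psi v_k\,dz$, and divide by $\varepsilon$. This gives
$$\int v_k\,(s_k\,\partial_i\psi+\psi\,\partial_is_k)\,dz\to0\qquad\text{for }\psi\in C_c^\infty(\Omega). \tag{3}$$

*The weak limit.* A weak limit $u$ of $u_k$ satisfies $\int u\,\partial_i(h\psi)\,dz=0$ by (3). By mollification this holds for Lipschitz $\psi$ of compact support, so we may replace $\psi$ by $\psi/h$. Hence $u$ is constant. Subtract this constant from $g_k$. The forms $Q_d$ do not change, (3) remains valid, and now $1\le\int g_k^2\,d\sigma\le C$.

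*The limit of the squares.* Let $\mu$ be a vague limit of $u_k^2\,dz$. By (3),
$$\Big|\int h\,\partial_i\psi\,d\mu\Big|\le C_E\int|\psi|\,d\mu .$$
So all first derivatives of the measure $h\mu$ are measures. Such a measure is locally a function of bounded variation, and in particular $\mu(Z)=0$. Now (M) and (3) give $\int\partial_i(h\psi)\,d\mu=0$. As before, $\mu=c_0\,dz$ for a constant $c_0\geq0$.

*The mass does not escape to $\partial\Omega$.* Write $x=\sum_{i=0}^mx^{(i)}d_i$. On $K_k$ we have $|x^{(i)}|\le C/\varepsilon$. On $\partial K_k$ we have
$$r\le N\cdot x=\sum_ix^{(i)}\,N\cdot d_i .$$
Multiply by $g_k^2$, integrate, and apply (1) in each direction $d_i$:
$$r\le\sum_i\int g_k(x^-)^2\,\|x^+-x^-\|\,d\ell+\sum_i\|d_i\|\int\big(g_k(x^+)^2-g_k(x^-)^2\big)\,x^{(i)}(x^+)\,d\ell .$$
By Cauchy–Schwarz and (2), the second sum is $O(\varepsilon^{-1})\,o(\varepsilon)=o(1)$. In the first sum, chords of length at most $\delta$ contribute at most $nC\delta$. Fix $\delta$ so that this is less than $r/2$.

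Any limit of longer chords is a vertical segment in $K$ of length at least $\delta$. By (A) it lies above a point of $\Omega$. So for large $k$, all longer chords start on the lower graph above a fixed compact set $E\subset\Omega$. It follows that $\liminf\int_Eu_k^2\,dz>0$, and therefore $c_0>0$. ∎

### 3.3 The limiting frequencies

Let $\mathbb P$ be the projective space of $\mathbb R^m$. We identify functions on $\mathbb P$ with even functions $p(\xi)$ that are homogeneous of degree zero. We write $\operatorname{Op}(p)$ for the Fourier multiplier with symbol $p$.

We use the existence theorem for H-measures, together with the compactness of the commutator of $\operatorname{Op}(p)$ with a function in $C_c$ ([Tartar, 1990], [Gérard, 1991]). In view of Lemma 3.3, these give a subsequence and probability measures $\nu_z$ on $\mathbb P$ such that
$$\operatorname{Op}(p_1)(\chi_1u_k)\cdot\operatorname{Op}(p_2)(\chi_2u_k)\,dz\;\to\;c_0\,\chi_1\chi_2\,\langle\nu_z,p_1p_2\rangle\,dz \tag{4}$$
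vaguely on $\mathbb R^m$, for all real $\chi_1,\chi_2\in C_c(\Omega)$ and $p_1,p_2\in C^\infty(\mathbb P)$.

The next lemma is a propagation equation of the kind introduced by Tartar. As $\nabla h$ may be discontinuous, we derive it from a variational quantity that transforms exactly under bi-Lipschitz maps.

**Lemma 3.4** *For all $\psi\in C_c^\infty(\Omega)$, $p\in C^1(\mathbb P)$ and $1\le i\le m$,*
$$\int\big\langle\nu_z,\ \partial_i(h\psi)\,p-\psi\,\xi_i\,\nabla h\cdot\nabla_\xi p\big\rangle\,dz=0. \tag{5}$$

**Proof**
Let $\mathcal G\subset L^2(\mathbb R^m;\mathbb R^m)$ be the closure of the gradients of compactly supported Lipschitz functions. For a vector field $V\in L^2$ and a bounded, uniformly positive definite matrix field $A$, put
$$\mathcal E(V,A)=\max_{q\in\mathcal G}\int(2V\cdot q-q\cdot Aq)\,dz .$$
Let $\Phi$ be a bi-Lipschitz homeomorphism of $\mathbb R^m$, with derivative $M$ and Jacobian $J>0$. The map $q\mapsto M^T(q\circ\Phi)$ is a bijection of $\mathcal G$, so
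$$\mathcal E(V,A)=\mathcal E\big(JM^{-1}(V\circ\Phi),\ JM^{-1}(A\circ\Phi)M^{-T}\big). \tag{6}$$
If $q$ is the maximizer for $(V,A)$, then
$$\mathcal E(V+\varepsilon V',A+\varepsilon A')=\mathcal E(V,A)+\varepsilon\int(2V'\cdot q-q\cdot A'q)\,dz+O(\varepsilon^2), \tag{7}$$
uniformly for $V,V'$ bounded in $L^2$ and symmetric $A'$ bounded in $L^\infty$. Indeed, replacing $q$ by $q+q'$ changes the perturbed functional by
$$\int\big[2\varepsilon(V'-A'q)\cdot q'-q'\cdot(A+\varepsilon A')q'\big]\,dz,$$
and the maximum of this expression over $q'$ is $O(\varepsilon^2)$.

Now take $A$ constant and $V=\chi u_kw$, where $\chi\in C_c^\infty(\Omega)$ and $w\in\mathbb R^m$. Put
$$p(\xi)=\frac{(w\cdot\xi)^2}{\xi\cdot A\xi},\qquad\eta(\xi)=\frac{w\cdot\xi}{\xi\cdot A\xi}\,\xi .$$
By Plancherel's theorem the maximizer is $q=\operatorname{Op}(\eta)(\chi u_k)$. Direct calculation gives
$$w\cdot\eta=\eta\cdot A\eta=p,\qquad\xi_i\nabla_\xi p=2\eta_i(w-A\eta). \tag{8}$$

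Apply (6) to $\Phi_k$, and write $s=s_k$. Here $M=I+\varepsilon e_i\nabla s^T$ and $J=1+\varepsilon\partial_is$. By Lemma 3.2, the right side of (6) is $\mathcal E(V+\varepsilon V',A+\varepsilon A')$ with
$$V'=u_k\big[(s\,\partial_i\chi+\chi\,\partial_is)\,w-\chi\,(\nabla s\cdot w)\,e_i\big]+o(1)\quad\text{in }L^2,$$
$$A'=(\partial_is)A-e_i(A\nabla s)^T-(A\nabla s)e_i^T+O(\varepsilon)\quad\text{in }L^\infty .$$
Comparison with (7) shows that $\int(2V'\cdot q-q\cdot A'q)\,dz\to0$.

We can compute this limit from (4) and (M). To apply (M), write each product as a difference of squares, and note that the limits in (4) are absolutely continuous. Using the first identity in (8), we obtain
$$\int\big\langle\nu_z,\ (2h\chi\,\partial_i\chi+\chi^2\partial_ih)\,p-2\chi^2\eta_i\,\nabla h\cdot(w-A\eta)\big\rangle\,dz=0 .$$
By the second identity in (8), this is (5) for $\psi=\chi^2$. Polarization gives (5) for all $\psi$.

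Finally, take $A=I-\tau ww^T$ and differentiate repeatedly at $\tau=0$. This gives (5) for $p=(w\cdot\xi)^{2j}/\|\xi\|^{2j}$, for every $j\geq1$. These functions span a dense subspace of $C^1(\mathbb P)$. ∎

The equation can be solved explicitly along segments.

**Lemma 3.5** *The measures $\nu_z$ can be chosen weakly continuous in $z$. Whenever $z,z+v\in\Omega$, there is a vector $y=y(z,v)$ such that*
$$\nu_{z+v}=(I-yv^T)_*\,\nu_z,\qquad\det(I-yv^T)=\frac{h(z)}{h(z+v)}. \tag{9}$$
*For fixed $z$, the distance from $y(z,v)$ to the superdifferential of $\log h$ at $z$ tends to zero as $v\to0$.*

**Proof**
Put $\gamma=\nabla h/h$, which is locally bounded. Replacing $\psi$ by $\psi/h$ in (5) gives, in the sense of distributions,
$$\partial_i\langle\nu_z,p\rangle=-\langle\nu_z,\ \xi_i\,\gamma(z)\cdot\nabla_\xi p\rangle .$$
So each $\langle\nu_z,p\rangle$ has a locally Lipschitz version. A countable dense family of functions $p$ yields the continuous version of $\nu_z$.

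Fix $v$. For almost every $z$, the function $h$ is differentiable at almost every point of the segment $[z,z+v]$, and for all $p\in C^1(\mathbb P)$,
$$\frac d{dt}\langle\nu_{z+tv},p\rangle=-\langle\nu_{z+tv},\ (v\cdot\xi)\,\gamma(z+tv)\cdot\nabla_\xi p\rangle .$$
Let $L_t$ solve $\dot L_t=-\gamma(z+tv)\,v^TL_t$ with $L_0=I$. For smooth $p$, the function $\langle\nu_{z+tv},p\circ L_t^{-1}\rangle$ has derivative zero. Hence $\nu_{z+tv}=(L_t)_*\nu_z$. One checks by substitution that
$$L_t=I-y_tv^T,\qquad y_t=h(z)\int_0^t\frac{\nabla h}{h^2}(z+\tau v)\,d\tau,\qquad1-v\cdot y_t=\frac{h(z)}{h(z+tv)} .$$
This proves (9) for almost every $z$. For the remaining $z$, let $y(z,v)$ be a limit point of these locally bounded vectors, and use continuity. The last assertion follows from the formula for $y_t$, because the superdifferential of $h$ is convex and upper semicontinuous. ∎

We call the map $I-yv^T$ in (9) the *transport* from $z$ to $z+v$. It fixes every vector orthogonal to $v$.

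### 3.4 Proof of Theorem 3.1

We show that Lemma 3.5 is incompatible with (A) and (B). The division into two cases follows [Furstenberg, 1963].

*Case 1: $\nu_0$ gives no mass to any proper linear subspace.*

The group $\Gamma=\{L:\det L=1,\ L_*\nu_0=\nu_0\}$ is compact. Otherwise, a normalized sequence in $\Gamma$ would converge to a nonzero singular matrix. Its kernel is $\nu_0$-null, so $\nu_0$ would be carried by its range, which is impossible. Hence $\Gamma$ preserves a positive definite quadratic form $G_0$.

Let $L_z$ be the transport from $0$ to $z$, and put $G_z=L_z^{-T}G_0L_z^{-1}$. Then
$$\det G_z/\det G_0=h(z)^2/h(0)^2. \tag{10}$$
If $L$ is the transport from $z$ to $z'$, then $L_{z'}^{-1}LL_z\in\Gamma$ by (9). So $L^TG_{z'}L=G_z$, and therefore
$$\xi\cdot G_z\xi=\xi\cdot G_{z'}\xi\qquad\text{whenever }\xi\perp z-z'. \tag{11}$$
Taking $z'=0$, we see that
$$\xi\cdot(G_z-G_0)\xi=(z\cdot\xi)(\rho(z)\cdot\xi)$$
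for some vector $\rho(z)$. If $z$ and $z'$ are linearly independent, then $z\cdot\xi$ does not vanish identically on $(z-z')^\perp$. In that case (11) shows that $\rho(z)-\rho(z')$ is a multiple of $z-z'$.

Since $m\ge2$, we can fix linearly independent $z_1,z_2\in\Omega$. Choose a vector $\rho_0$ and a scalar $c_1$ with $\rho(z_j)=\rho_0+c_1z_j$ for $j=1,2$. Suppose $z$ lies on none of the three lines joining $0,z_1,z_2$. Then $\rho(z)-\rho_0-c_1z$ is a multiple of both $z-z_1$ and $z-z_2$, so it is zero.

Let $(\cdot,\cdot)$ be the inner product with matrix $G_0^{-1}$. The determinant formula for a perturbation of rank two gives
$$\frac{\det G_z}{\det G_0}=1+(z,\rho_0+c_1z)+\tfrac14\big[(z,\rho_0)^2-(z,z)(\rho_0,\rho_0)\big].$$
By (10) and continuity, $h^2$ is a polynomial of degree at most two on all of $\Omega$. This contradicts (B).

*Case 2: $\nu_0$ gives positive mass to a proper linear subspace.*

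Let $W$ be such a subspace of least dimension, and put $\theta=\nu_0(W)$. Every $\nu_z$ is a linear image of $\nu_0$. So for each $z$, only finitely many subspaces of dimension $\dim W$ have $\nu_z$-mass $\theta$, because their pairwise intersections are null.

Choose nonzero vectors $v\perp W$ and $e\in W$. For small $\delta>0$, let $L=I-\delta ye^T$ be the transport from $0$ to $\delta e$, and put $W_\delta=LW$. Then $W_\delta\to W$ as $\delta\to0$, and $W_\delta$ is orthogonal to
$$v_\delta=L^{-T}v=v+\delta\alpha_\delta e,\qquad\alpha_\delta=\frac{y\cdot v}{1-\delta\,y\cdot e}.$$
Let $\delta\to0$ along a sequence for which $\alpha_\delta\to\alpha$. Replacing $v$ by $-v$ if necessary, we may assume $\alpha\ge0$.

Fix $t>0$ with $tv\in\Omega$, at which $t\mapsto h(tv)$ is differentiable. Consider the point
$$z_\delta=\delta e+tv_\delta=tv+\delta'e,\qquad\delta'=\delta(1+t\alpha_\delta).$$
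Transport along $v$ fixes $W$, and transport along $v_\delta$ fixes $W_\delta$. Hence $\nu_{tv}(W)=\nu_{z_\delta}(W_\delta)=\theta$.

Let $L'$ be the transport from $tv$ to $z_\delta$. The subspace $L'^{-1}W_\delta$ has $\nu_{tv}$-mass $\theta$ and converges to $W$. By finiteness it equals $W$ for small $\delta$. So $W_\delta$ is also orthogonal to
$$L'^{-T}v=v+\delta'\alpha'_\delta e,$$
where $\alpha'_\delta\to\frac d{dt}\log h(tv)$ by the last assertion of Lemma 3.5. As $e$ is not orthogonal to $W_\delta$, we must have $\delta'\alpha'_\delta=\delta\alpha_\delta$. In the limit,
$$\frac d{dt}\log h(tv)=\frac{\alpha}{1+t\alpha}\ge0 .$$
This holds for almost every such $t$. Thus $h$ is nondecreasing along a ray from $0$ to $\partial\Omega$, which contradicts (A). ∎

## 4 Arbitrary convex bodies

**Theorem 4.1** *Let $K\subset\mathbb R^n$ be a convex body, with $n\ge3$. There is a basis $D$ of $\mathbb R^n$ with $\kappa(K,D)>0$. The walk with direction set $D$ therefore has a spectral gap for every density $f$ bounded away from $0$ and $\infty$. No set of fewer than $n$ directions gives a spectral gap.*

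**Proof**
With fewer than $n$ directions, some nonzero linear function is constant along the walk. So only the existence of $D$ needs proof.

*Suppose $K$ is not an ellipsoid.* By Theorem 3.1 it suffices to find a vertical direction satisfying (A) and (B). The directions of segments contained in $S$ form a null subset of the sphere ([Ewald et al., 1970]). So (A) holds for almost every direction.

If (A) holds and (B) fails, then $h^2$ is a quadratic polynomial that is positive on $\Omega$ and zero on $\partial\Omega$. Hence $\Omega$ is an ellipsoid. If this happened for almost every direction, then by continuity all projections of $K$ onto hyperplanes would be ellipsoids.

It is classical that $K$ would then be an ellipsoid. Indeed, since $n\ge3$, the support function of $K$ would be a linear function plus a Euclidean norm on every two-dimensional subspace. Its odd part would thus be linear, and its even part would satisfy the parallelogram law.

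*Suppose $K$ is an ellipsoid.* By affine invariance we may take the unit ball. Let $D=D_{1/2}$. The maps $T_i=T_{d_i}$ are reflections with rational matrices. For $i\geq1$, the product $T_0T_i$ rotates the $(e_i,e_n)$-plane through the angle $\arccos\frac35$, an irrational multiple of $\pi$. So for $1\le i<j\le m$, the rotations $T_0T_i$ and $T_0T_j$ generate a dense subgroup of the copy $H_{ij}$ of $SO(3)$ that acts on the span of $e_i,e_j,e_n$.

We use the following theorem ([Benoist & de Saxcé, 2016]; see also [Bourgain & Gamburd, 2008]). If a finite symmetric set of matrices with algebraic entries generates a dense subgroup of $SO(3)$, then its averaging operator has norm less than one on the functions of mean zero in $L^2(SO(3))$. The same bound then holds in every nontrivial irreducible representation. Consequently,
$$\|g-g\circ U\|_{L^2(\sigma)}\le C\sum_l\|g-g\circ T_l\|_{L^2(\sigma)}\qquad\text{for all }U\in H_{ij}.$$
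Every element of $SO(n)$ is a product of at most $n(n-1)/2$ rotations of coordinate planes, and each of these lies in some $H_{ij}$. Averaging over $SO(n)$ gives, for $g$ of mean zero,
$$\|g\|_{L^2(\sigma)}\le C\sum_l\|g-g\circ T_l\|_{L^2(\sigma)}. \tag{12}$$

It remains to deal with the weight $|x\cdot d_l|$ that (1) puts into $Q_{d_l}$. Suppose the $g_k$ have mean zero and norm one, and that $\sum_lQ_{d_l}(g_k)\to0$. Then $g_k-g_k\circ T_l\to0$ in $L^2$ away from the mirror $d_l^\perp$.

A weak limit $\mu$ of $g_k^2\sigma$ is therefore $T_l$-invariant off the mirror, and $T_l$ fixes the mirror pointwise. So $\mu$ is invariant under a dense subgroup of $SO(n)$, and hence uniform. In particular, $\mu$ gives no mass to the mirrors. It follows that $g_k-g_k\circ T_l\to0$ in $L^2(\sigma)$, contradicting (12). ∎

Except for ellipsoids, the directions need not be chosen exactly.

**Corollary 4.2** *Let $n\ge3$, and let $K$ be a convex body that is not an ellipsoid. The bases with $\kappa(K,D)>0$ contain a nonempty open set. If directions are drawn independently and uniformly from the sphere, then almost surely some finite initial part of the sequence gives a spectral gap.*

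**Proof**
Choose coordinates in which (A) and (B) hold, and fix $\varepsilon\le\varepsilon_0$. A basis close to $D_\varepsilon$ has the form $AD_\varepsilon$ with $A$ close to the identity. Then $A^{-1}K\in\mathcal U$, so $\kappa(K,AD_\varepsilon)>0$. The random sequence almost surely contains such a basis, up to scaling, and adding directions does not decrease $\kappa$. ∎

For the ball, the corresponding statement is a form of the spectral gap problem for random rotations, which we do not address.

## 5 Strips and hide-and-seek

*Random Walk 1* of [Romeijn & Smith, 1989] is hit-and-run for a density $f$ on $\mathbb R^n$. It draws a direction, and then draws the next point from the restriction of $f$ to the resulting line. When the directions form a basis, this is the Gibbs sampler in that basis.

Let $0\in\operatorname{int}K$, and let $\|\cdot\|_K$ be the gauge function of $K$.

**Theorem 5.1** *Let $D$ be finite with $\kappa(K,D)>0$. There is a constant $c=c(K,D)>0$ with the following property. For every probability density $f(x)=f_0(\|x\|_K)$ that vanishes unless $1\le\|x\|_K\le2$, Random Walk 1 with directions drawn uniformly from $D$ has spectral gap at least $c$.*

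**Proof**
Constants below depend only on $K$ and $D$. Let $\bar g_\ell$ be the mean of $g$ on the line $\ell$ with respect to $f$. The Dirichlet form of the walk is
$$\mathcal D(g)=\frac1{|D|}\sum_{d\in D}\int\!\!\int_\ell|g-\bar g_\ell|^2f\,ds\,d\ell ,$$
where $ds$ is arc length and $\ell$ now runs over all lines parallel to $d$.

Put $\mu(d\tau)=f_0(\tau)\,d\tau$. For $x\in S$ put $g_\tau(x)=g(\tau x)$, and let $m_\tau$ be the mean of $g_\tau$ with respect to $\sigma$. In the coordinates $(\tau,x)$, Lebesgue measure is $\tau^{n-1}(N\cdot x)\,d\sigma\,d\tau$. So the target measure is comparable to $\mu\otimes\sigma$.

If $\ell$ meets the interior of $\tau K$, let $x_\tau^\pm$ be its intersections with $\tau S$. The gauge is convex and Lipschitz along $\ell$. Changing variables from $\tau$ to arc length on each side of its minimum gives
$$\sum_\pm\int|g(x_\tau^\pm)-\bar g_\ell|^2\,\mu(d\tau)\le C\int_\ell|g-\bar g_\ell|^2f\,ds. \tag{13}$$
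Integrating over $\ell$ yields $\int Q_d(g_\tau)\,\mu(d\tau)\le C\mathcal D(g)$ for every $d\in D$. By the definition of $\kappa$,
$$\iint|g_\tau-m_\tau|^2\,d\sigma\,\mu(d\tau)\le C\mathcal D(g). \tag{14}$$

It remains to compare different layers. Fix $d\in D$ and consider the lines parallel to $d$ that meet the interior of $K$. They cross every layer, and
$$|m_\tau-\bar g_\ell|^2\le2|m_\tau-g(x^+_\tau)|^2+2|g(x^+_\tau)-\bar g_\ell|^2 .$$
Integrate over $\tau$ and over these lines. The first term is controlled by (1) and (14), and the second by (13). So some line $\ell$ satisfies
$$\int|m_\tau-\bar g_\ell|^2\,\mu(d\tau)\le C\mathcal D(g).$$
Together with (14), this gives $\int|g-\bar g_\ell|^2f\,dx\le C\mathcal D(g)$ for that line. The left side is at least the variance of $g$. ∎

For $n\ge3$, Theorem 4.1 supplies such a set $D$ with $n$ elements, for every $K$. Theorem 5.1 then applies to the uniform distribution on the strip $(1+\eta)K\setminus K$, for all $0<\eta\le1$ at once. It also applies to the hide-and-seek densities
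$$f(x)\propto\exp\!\big(-\lambda(\|x\|_K-\tfrac32)^2\big),\qquad1\le\|x\|_K\le2,$$
whose global maxima fill a convex surface. For these densities the spectral gap of the Gibbs sampler in the basis $D$ stays bounded away from zero as $\lambda\to\infty$.
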